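# When Is the Regular Design Optimal for Estimating the Invariant Density of a Diffusion?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stationary real diffusion with unit diffusion coefficient and inward drift. Its density belongs to a Sobolev ball of smoothness $s>3/2$ around a smooth density. It is estimated from $n$ observations in $[0,T]$, with the squared Sobolev loss of order $r\in[0,1/2)$; $r=0$ is the $L_2$ loss. At the critical sampling size for the rate $1/T$, we find the exact asymptotic cost of discretization for the best design. Among the designs that move forward in time (deterministic, random or sequential), the regular one is asymptotically optimal if and only if $r\le r_*\approx0.082$. For the $L_2$ loss this confirms, in this model and with the exact constant, a conjecture of Leblanc. For $r>r_*$ an irregular deterministic design is strictly better. If the design may return to earlier instants, the regular design is beaten even for the $L_2$ loss, but the sampling size is reduced by a factor of at most 9.

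## 1 Introduction

Let $(X_t)$ be the stationary solution of
$$dX_t=b_f(X_t)\,dt+dW_t,\qquad b_f=\frac{f'}{2f},\tag{1}$$
whose marginal density is $f$. From the whole trajectory on $[0,T]$, $f$ can be estimated with a quadratic error of order $1/T$ ([CL], [Ku]).

Leblanc [Le] asked how many values $X_{t_1},\dots,X_{t_n}$ are needed to keep this rate. For $f\in H^s=B^s_{2,2}$ she showed that $n\asymp T^{1+1/(2s)}$ is enough, both for the regular design $t_i=iT/n$ and for the uniform random design (i.i.d. uniform instants). These results are upper bounds for two wavelet estimators. In the remark that closes her Section 4, she conjectured informally that for diffusions an irregular deterministic design would do no better.

We examine this question for all estimators and at the level of exact constants. We distinguish three increasing classes of designs:

- **deterministic designs**, whose instants are fixed in advance;
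- **forward designs**, for which $t_1\le\dots\le t_n$ and each instant may depend on the values already read and on an independent randomization;
- **general designs**, which are chosen in the same way but in any time order, as is possible for a stored trajectory.

For the $L_2$ loss, no forward design improves on the regular one. This remains true for the Sobolev loss of order $r$ exactly up to an exponent $r_*$ that does not depend on $s$. General designs are strictly better already for $r=0$. For each class we obtain the minimal sampling size up to a factor $1+o(1)$.

The reason is the following. An isolated observation carries one unit of Fisher information on an oscillation of $\log f$ at a high frequency $\xi$. An observation made a short time $t$ after the previous one carries $J(\xi^2t/4)$ units, where $J$ is explicit. The function $J$ starts at $0$, rises *above* $1$ (to about $1.24$), and then tends to $1$. Close observations therefore lose information at some frequencies and gain it at others. The conjecture depends on the sign of the balance.

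Sufficient sampling rates for other estimators are given in [Bo] and [Lej]. For discretely observed diffusions, Butucea and Neumann [BN] recovered the constant of the i.i.d. problem ([EP], [Go]) in the regime where the i.i.d. rate prevails. Amorino and Gloter [AG] proved a pointwise lower bound, sharp in order, for the regular design with a vanishing step. Neither of these two papers optimizes the design. Regular and random instants are compared for parametric models in [AM]. Our proofs use Pinsker's filter and prior [Pi], the van Trees inequality [GL], and the Poisson skeleton introduced for exact simulation in [BPR].

Section 2 contains the assumptions, and Section 3 the local sampling rules from which the best designs are built. The results are stated in Section 4 and proved in Section 5. The Appendix collects facts on reversible diffusions.

## 2 Assumptions

We write $e_\xi(y)=e^{i\xi y}$, $\mathcal Fu(\xi)=\int e_\xi u$ and
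$$|u|_\alpha^2=\frac1{2\pi}\int|\xi|^{2\alpha}|\mathcal Fu(\xi)|^2d\xi .$$
Thus $|\cdot|_0$ is the norm of $L_2(\mathbb R)$. We fix $s>3/2$, $0\le r<1/2$ and $Q>0$, and put $\beta=2(s-r)/(2s+1)$.

**A1.** $f_0\in H^s$ is a positive $C^\infty$ density. Its drift $b_0=b_{f_0}$ has a bounded derivative, and $yb_0(y)\le-\gamma|y|$ for some $\gamma>0$ and all large $|y|$. The unknown $f$ belongs to the set $\Sigma$ of positive $C^1$ densities such that
$$\|b_f-b_0\|_\infty\le\gamma/2,\qquad |f-f_0|_s^2\le Q.$$

**A2.** $T\to\infty$, and $n^\beta/T$ has a limit in $(0,\infty)$.

For $r=0$, **A2** is the sampling size of [Le]. We put $N=n^{1/(2s+1)}$, so that
$$T\asymp N^{2(s-r)}=n^\beta,\qquad T/n\asymp N^{-1-2r}\gg N^{-2}.\tag{2}$$

A design $D$ of size $n$ is a sequence $t_1,\dots,t_n\in[0,T]$, repetitions being allowed. Each $t_i$ is a measurable function of $X_{t_1},\dots,X_{t_{i-1}}$ and of a randomization independent of $X$. An estimator is a measurable $H^r$-valued function of the readings and the randomization.

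For a bounded complex function $u$ let
$$v_f(u)=2\int_0^\infty \mathrm{Cov}\big(u(X_0),u(X_t)\big)\,dt,\qquad V(f)=\frac1{2\pi}\int|\xi|^{2r}v_f(e_\xi)\,d\xi .$$
Covariances are Hermitian, and $V$ is bounded on $\Sigma$ (see the Appendix). The quantity $V(f)/T$ is the asymptotic risk of the occupation density of the whole trajectory. For $r=0$ it is the classical efficiency bound [Ku]. We therefore define the cost of discretization by
$$\mathcal E(D)=\inf_{\hat f}\ \sup_{f\in\Sigma}\Big\{\mathbb E_f|\hat f-f|_r^2-\frac{V(f)}T\Big\}.$$

## 3 Examples

In **A1** one may take the Ornstein–Uhlenbeck drift $b_0(y)=-y/2$, or a smoothed version of any of the three other drifts simulated in [Le].

Our examples of designs follow each point of a regular grid with a short burst of readings. A *rule* is a general design for a path started at $0$ on an interval $[0,\tau]$, with a bounded and possibly random number $k$ of readings.

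Let $\overline B$ and $\underline B$ be the maximum and minimum of a Brownian bridge of duration $t$ from $y_0$ to $y_1$. Set
$$S_th(y_0,y_1)=h(y_1)-\tfrac12\,\mathbb E\big[h(\overline B)+h(\underline B)\big].\tag{3}$$
Apply a rule to a Brownian motion $B$, and let $0=u_0<u_1<\cdots$ be the instants read, in increasing order. Define
$$Z(x)=\sum_{l\ge1}S_{u_l-u_{l-1}}e_x(B_{u_{l-1}},B_{u_l}),\qquad K(x)=\mathbb E|Z(x)|^2,\qquad I(x)=\frac{1+K(x)}{1+\mathbb Ek}.$$
We call $I$ the *profile* of the rule. It will turn out to be the information per observation at frequency $x$, counting the observation from which the burst starts. Let $\mathcal I^*$ be the set of all profiles.

Next put
$$J(z)=1+e^{-z}\sum_{j\ge0}\frac{z^{2j}}{(2j-1)\,(2j)!},\qquad J(\infty)=1.\tag{4}$$
Let $\mathcal I^\to$ be the set of functions $J_\mu(x)=\int J(\tau x^2)\,\mu(d\tau)$, $x>0$, where $\mu$ is a probability on $[0,\infty]$.

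Three rules will be used.

(i) *Empty rule:* no reading. Its profile is $1$.

(ii) *Fixed gaps* $4\tau_1,\dots,4\tau_k$. By Lemmas 1 and 2 below, the profile is $J_\mu$ with $\mu=(\delta_\infty+\sum_l\delta_{\tau_l})/(k+1)$.

(iii) *One return:* read $B_1$ and, if $|B_1|\le1/2$, go back and read $B_{1/2}$.

## 4 Main Results

Let $\lambda(x)=(1-|x|^{s-r})_+$ and $w(x)=x^{2r}\lambda(x)^2$. Pinsker's constant is
$$\Pi=\min_{\nu>0}\Big\{Q\nu^{-2(s-r)}+\frac{\nu^{2r+1}}\pi\int_0^1w\Big\}.\tag{5}$$
For a set $\mathcal I$ of nonnegative functions define
$$\kappa(\mathcal I)=\sup_{I\in\mathcal I}\frac{\int_0^1w}{\int_0^1w/I},\qquad \kappa=\kappa(\mathcal I^\to),\qquad\kappa^*=\kappa(\mathcal I^*).$$
The numbers $\kappa$ and $\kappa^*$ depend only on $r$ and $s$.

**Theorem 1** *Under* **A1** *and* **A2**,
$$\inf_{D\text{ forward}}\mathcal E(D)\sim\inf_{D\text{ deterministic}}\mathcal E(D)\sim\Pi\,(\kappa n)^{-\beta},\qquad 1\le\kappa\le3/2 .$$
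*For comparison, the regular design and the uniform random design both satisfy $\mathcal E(D)\sim\Pi\, n^{-\beta}$.*

So the two designs of [Le] are asymptotically optimal among forward designs exactly when $\kappa=1$. Write $(\alpha)_m=\alpha(\alpha+1)\cdots(\alpha+m-1)$.

**Theorem 2** *The equation*
$$\Theta(r):=\sum_{j\ge1}\frac{(r+\frac12)_{2j}}{(2j-1)\,(2j)!}=1$$
*has a unique root $r_*$ in $(0,1/2)$. For all $s>3/2$ and $0\le r<1/2$, we have $\kappa=1$ if and only if $r\le r_*$.*

Numerically, $r_*\approx0.082$. For general designs the conclusion changes.

**Theorem 3** *Under* **A1** *and* **A2**,
$$\inf_{D\text{ general}}\mathcal E(D)\sim\Pi\,(\kappa^*n)^{-\beta},\qquad\kappa\le\kappa^*\le9 .$$
*For the $L_2$ loss $(r=0)$ we have $\kappa^*>1=\kappa$.*

**Remark:** These infima are nonincreasing in $n$. Hence, for fixed $\varepsilon>0$, the minimal size of a forward design with $\mathcal E(D)\le\varepsilon/T$ is equivalent to
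$$\kappa^{-1}(\Pi T/\varepsilon)^{1/\beta}.$$
For general designs, $\kappa^*$ replaces $\kappa$. In particular, no design of size $o(T^{1/\beta})$ keeps the rate $1/T$ uniformly on $\Sigma$. We have no closed form for $\kappa^*$, or for $\kappa$ when $r>r_*$, and the bound 9 is crude. Non-constant diffusion coefficients and Besov balls with $p<2$ are not treated.

## 5 Proofs

Constants $C$ do not depend on $T$ or on $f\in\Sigma$. The theorems follow from two propositions and three lemmas on Brownian motion.

**Proposition 1** *Under* **A1** *and* **A2***, any designs $D_T$ of size $n$ satisfy*
$$\liminf n^\beta\mathcal E(D_T)\ge\Pi\,\kappa(\mathcal I)^{-\beta}$$
*with $\mathcal I=\mathcal I^*$. One may take $\mathcal I=\mathcal I^\to$ for forward designs, and $\mathcal I=\{1\}$ for the regular and uniform random designs.*

**Proposition 2** *Under* **A1** *and* **A2***, for every rule with profile $I$ and every $\nu>0$,*
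$$\limsup n^\beta\inf_D\mathcal E(D)\le Q\nu^{-2(s-r)}+\frac{\nu^{2r+1}}\pi\int_0^1\frac{w(x)}{I(\nu x)}\,dx .$$
*For a rule with fixed gaps, the infimum may be restricted to deterministic designs. With $I=1$, the bound holds for the regular design and for the uniform random design.*

For $h\in C^2$, bounded with bounded derivatives, let $M_t(h)=\frac12\int_0^th'(B_u)\,dB_u$.

**Lemma 1** *If $B_0=y_0$, then $\mathbb E[M_t(h)\mid B_t]=S_th(y_0,B_t)$ and $\mathbb E|S_te_\xi(y_0,B_t)|^2=J(\xi^2t/4)$.*

**Lemma 2** *For every rule, $\mathbb EZ(x)=0$ and $K(x)=\mathbb E[Z(x)\overline{M_\tau(e_x)}]$. Moreover $K(x)$ is the sum of the second moments of the changes made to $Z(x)$ by the successive readings. The sets $\mathcal I^\to$ and $\mathcal I^*$ are convex, contain $1$, and are invariant under dilations of $x$. They are bounded by $3/2$ and $9$ respectively.*

**Lemma 3** *Let $r=0$ and $\mathcal L(\phi)=\lim_{A\to\infty}\frac1{2\pi}\int\lambda(\xi/A)^2\phi(\xi)\,d\xi$. Then*
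$$\mathcal L\big(J(\xi^2/4)-1\big)=-\frac{\sqrt2-\log(1+\sqrt2)}{2\sqrt\pi}=-0.1503\ldots,$$
*whereas $\mathcal L(K-\mathbb Ek)>0$ for rule* (iii).

### 5.1 Proofs of the theorems

**Proof of Theorem 1:** If $\int w$ is divided by a constant $c$ in (5), the minimum is multiplied by $c^{-\beta}$. By dilation invariance, the two propositions give the theorem once we know that $\inf_\mu\int w/J_\mu$ is approached by measures of type (ii).

Replacing $\mu$ by $(1-\varepsilon)\mu+\varepsilon\delta_\infty$ multiplies the integral by at most $(1-\varepsilon)^{-1}$. Approximate this measure weakly by measures $\frac1{k+1}\sum_{l=0}^k\delta_{\tau_l}$, with $\tau_l\in(0,\infty]$, which give mass at least $\varepsilon$ to $\infty$. Then fix $k$ and replace all the infinite $\tau_l$ but one by large finite numbers. In both steps $J_\mu$ converges pointwise and stays bounded away from $0$, so the integrals converge. This also shows that $\kappa\le\kappa^*$. ∎

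For $\mathcal I=\mathcal I^\to$ or $\mathcal I^*$ we have the criterion
$$\kappa(\mathcal I)>1\iff\int_0^1w\,(I-1)>0\ \text{ for some }I\in\mathcal I.\tag{6}$$
The direct implication follows from $1/I\ge2-I$. For the converse, differentiate $\int w/(1+p(I-1))$ at $p=0$.

**Proof of Theorem 2:** The general term of $\Theta(r)$ is of order $j^{r-3/2}$. So $\Theta$ is finite, continuous and strictly increasing on $[0,1/2)$, and tends to $\infty$ at $1/2$. Integrating (4) term by term gives the absolutely convergent integral
$$\int_0^\infty x^{2r}\big(J(\tau x^2)-1\big)dx=\tfrac12\,\tau^{-r-1/2}\,\Gamma(r+\tfrac12)\,\big(\Theta(r)-1\big).\tag{7}$$
By Lemma 3, $\Theta(0)<1$. Hence $r_*$ exists and is unique.

Let $\Omega(\tau)=\int_0^1w(x)(J(\tau x^2)-1)\,dx$. By (6), $\kappa>1$ if and only if $\Omega(\tau)>0$ for some $\tau\in(0,\infty)$.

The series in (4) increases from $-1$ to $\infty$. So $J(\tau x^2)-1$ is negative before some point $x_0$ and positive after it. Since $\lambda$ is nonincreasing on $[0,\infty)$, $\Omega(\tau)$ is at most $\lambda(x_0)^2$ times the integral (7). Thus $\Omega\le0$ when $r\le r_*$.

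As $\tau\to\infty$, dominated convergence gives $\tau^{r+1/2}\Omega(\tau)\to\frac12\Gamma(r+\frac12)(\Theta(r)-1)$. This limit is positive when $r>r_*$. ∎

**Proof of Theorem 3:** The equivalence follows from the two propositions, and $\kappa^*\le9$ from Lemma 2. Let $r=0$ and let $I$ be the profile of rule (iii). By Lemma 3, $\int_0^1w(x)(I(Ax)-1)\,dx>0$ for large $A$. We conclude by (6). ∎

### 5.2 Proofs of the Brownian lemmas

Let $p_t$ be the $N(0,t)$ density. For a bridge from $y_0$ to $y_1$, put $\varrho(a)=|a-y_0|+|a-y_1|$.

**Proof of Lemma 1:** The mean occupation density of the bridge is
$$\ell(a)=\frac{\int_0^tp_u(a-y_0)\,p_{t-u}(y_1-a)\,du}{p_t(y_1-y_0)}=\frac{\int_{\varrho(a)}^\infty p_t}{p_t(y_1-y_0)},$$
since both numerators have the Laplace transform $\alpha\mapsto e^{-\varrho(a)\sqrt{2\alpha}}/(2\alpha)$ in $t$. In particular,
$$\ell\text{ is unimodal},\qquad\int\ell=t,\qquad\ell\le\sqrt{\pi t/2}.\tag{8}$$
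The bridge visits $a$ with probability $p_t(\varrho(a))/p_t(y_1-y_0)$. Differentiating twice, we get
$$\ell''=2\big[\mathrm{law}(\overline B)+\mathrm{law}(\underline B)-\delta_{y_0}-\delta_{y_1}\big].$$
By Itô's formula, $M_t(h)=\frac12[h(B_t)-h(B_0)]-\frac14\int_0^th''(B_u)\,du$. The first claim follows.

For the second claim, we may take $y_0=0$ and $t=1$ by translation and scaling. For real $\alpha$,
$$\mathbb E\big[M_1(e_\xi)\,e^{\alpha B_1-\alpha^2/2}\big]=\frac{i\xi\alpha}2\int_0^1e^{i\xi\alpha u-\xi^2u/2}\,du .$$
Expanding in $\alpha$ gives the Hermite coefficients of $\mathbb E[M_1(e_\xi)\mid B_1]$. With $z=\xi^2/4$, its second moment is therefore
$$\frac14\sum_{m\ge1}\frac{m\,(4z)^m}{(m-1)!}\Big(\int_0^1u^{m-1}e^{-2zu}du\Big)^2=z\int_0^1\!\!\int_0^1(1+4zuv)\,e^{4zuv-2z(u+v)}\,du\,dv .$$
Put $u=(1+u')/2$ and $v=(1+v')/2$. The odd terms vanish, and we obtain
$$\frac{ze^{-z}}4\int_{-1}^1\!\int_{-1}^1(1+zu'v'+z)\,e^{zu'v'}du'dv'=e^{-z}\Big(\sinh z+z\int_0^z\frac{\sinh u}u\,du\Big).$$
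Writing $\sinh z=e^z-\cosh z$ and expanding in series gives (4). ∎

**Proof of Lemma 2:** Condition on the randomization and on the first $i$ readings. By induction on $i$, the path then consists of independent Brownian bridges, followed by a Brownian motion. By Lemma 1, the successive values of $Z(x)$ are the conditional expectations of $M_\tau(e_x)$. This gives the assertions on $Z$ and $K$.

A reading to the right of all previous ones adds a term of modulus at most $2$. Consider instead a reading $z$ which splits a bridge from $y_0$ to $y_1$ into parts of durations $t'$ and $t''$. It changes $Z(x)$ by
$$\Delta=S_{t'}e_x(y_0,z)+S_{t''}e_x(z,y_1)-S_{t'+t''}e_x(y_0,y_1).\tag{9}$$
Given the earlier readings, $\Delta$ is centred. By (3), it differs by a constant from a variable of modulus at most $3$. Hence $K\le9\,\mathbb Ek$ and $I\le9$. Also $J(z)-1\le e^{-z}(\cosh z-2)<1/2$.

Choosing at random between two rules yields every convex combination of their profiles. Brownian scaling yields the dilations. The same properties are clear for $\mathcal I^\to$. ∎

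**Proof of Lemma 3:** For a bridge, let $R$ be the average of the densities of $\overline B$ and $\underline B$. It vanishes between $y_0$ and $y_1$, and elsewhere
$$R(a)=\frac{\varrho(a)}t\,\frac{p_t(\varrho(a))}{p_t(y_1-y_0)} .$$
Put $x=|y_1-y_0|/\sqrt t$ and $\sigma(x)=e^{x^2}\int_x^\infty e^{-u^2}du$. Then
$$\|R\|_2^2=\frac{x+\sigma(x)}{2\sqrt t},\qquad R(y_i+)+R(y_i-)=\frac x{\sqrt t}\quad(i=0,1).$$
The function $\lambda^2$ is the Fourier transform of an even integrable kernel of integral $1$. So, if $R$ is a finite sum of such densities,
$$\mathcal L\big(|e^{i\xi y}-\mathcal FR(\xi)|^2-1\big)=\|R\|_2^2-R(y+)-R(y-).\tag{10}$$
The quantities whose limit is taken are bounded by $\|R\|_2^2+C\|R\|_\infty$. Hence $\mathcal L$ commutes with the expectations below.

*First reading.* By (10), it contributes $\frac12\mathbb E[\sigma(|B_1|)-|B_1|]$. We have $\mathbb E|B_1|=\sqrt{2/\pi}$ and, substituting $x=uv$,
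$$\mathbb E\sigma(|B_1|)=\sqrt{\frac2\pi}\iint_{0<x<u}e^{x^2/2-u^2}dx\,du=\sqrt{\frac2\pi}\int_0^1\frac{dv}{2-v^2}=\frac{\log(1+\sqrt2)}{\sqrt\pi}.$$
This proves the first claim.

*Second reading.* Condition on $B_1=y$, with $y\ge0$ by symmetry. Then $z=B_{1/2}$ is $N(y/2,1/4)$. Let $R_0$ correspond to the whole bridge, and $R_1,R_2$ to its two halves. We have
$$\mathbb E|\Delta|^2=\mathbb E|e^{i\xi z}-\mathcal F(R_1+R_2)|^2-|\mathcal FR_0|^2 .$$
With $x=\sqrt2\,|z|$ and $c(y)=\mathbb E\int R_1R_2$, formula (10) gives
$$G(y):=\mathcal L(\mathbb E|\Delta|^2-1)=\sqrt2\,\mathbb E[\sigma(x)-x]+2c(y)-\tfrac12\big(y+\sigma(y)\big).$$

The product $R_1R_2$ is supported on $\{a>\max(y,z)\}$ and $\{a<\min(0,z)\}$, and these two regions contribute equally to $c(y)$. In the first, put $v=2a-z-y$. For fixed $v>0$, the level $a$ runs over $(y,y+v)$. Hence
$$c(y)=\frac8{p_1(y)}\int_0^\infty v^2(v+y)\,p_{1/2}(v)\,p_{1/2}(v+y)\,dv=\int_y^\infty(u-y)^2(u+y)\,p_1(u)\,du .$$
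This function decreases, and it equals $(2-y^2)p_1(y)-y(1-y^2)\int_y^\infty p_1$. Both $\mathbb Ex$ and $y+\sigma(y)$ increase with $y$.

By [AS, 7.1.13],
$$\tfrac12\big(\sqrt{x^2+2}-x\big)\le\sigma(x)\le\big(x+\sqrt{x^2+4/\pi}\big)^{-1}.$$
The lower bound is convex and decreasing, so Jensen's inequality applies to it. We obtain the following bounds.

| Range | $\mathbb Ex\le$ | $c(y)\ge$ | $\frac12(y+\sigma(y))\le$ | $G(y)\ge$ |
|---|---|---|---|---|
| $0\le y\le1/4$ | 0.582 | 0.655 | 0.481 | 0.67 |
| $1/4<y\le1/2$ | 0.634 | 0.500 | 0.539 | 0.21 |

The variable $|B_1|$ falls in these ranges with probabilities at least $0.197$ and $0.185$. Therefore
$$\mathcal L(K-\mathbb Ek)\ge-0.151+0.67\cdot0.197+0.21\cdot0.185>0.\qquad∎$$

### 5.3 Proof of Proposition 1

Fix a small $\varepsilon>0$ and put
$$\Psi(I,a)=\frac1\pi\int_0^\infty\frac{x^{2r}a(x)}{1+a(x)I(x)}\,dx .$$
We first choose a prior variance that is unfavourable for all profiles at once.

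**Lemma 4** *Let $\mathcal I$ be one of the three sets in Proposition 1. There is a continuous $a\ge0$, with compact support in $(0,\infty)$, such that $\int x^{2s}a\le\pi Q$ and*
$$\Psi(I+\varepsilon,a)\ge\Pi\,\big((1+\varepsilon)\kappa(\mathcal I)\big)^{-\beta}-\varepsilon\qquad\text{for all }I\in\mathcal I .$$

**Proof:** The closure of $\mathcal I+\varepsilon$ in $L_2(0,1)$ is convex and bounded. So the continuous convex functional $I\mapsto\int w/I$ has a minimizer $I_0$ on it. Since $(I+\varepsilon)/(1+\varepsilon)\in\mathcal I$ for $I\in\mathcal I$, and by the first order condition,
$$\int_0^1\frac w{I_0}\ge\frac{\int_0^1w}{(1+\varepsilon)\kappa(\mathcal I)},\qquad\int_0^1\frac{w\,(I+\varepsilon-I_0)}{I_0^2}\le0\quad(I\in\mathcal I).$$
Let $a_1=\lambda/((1-\lambda)I_0)$ on $(0,1)$, and $a_1=0$ elsewhere. By convexity,
$$\frac{a_1}{1+a_1(I+\varepsilon)}\ge\frac\lambda{I_0}-\frac{\lambda^2}{I_0^2}(I+\varepsilon-I_0).$$
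Hence $\pi\Psi(I+\varepsilon,a_1)\ge\int_0^1x^{2r}\lambda/I_0=\int_0^1w/I_0+\int x^{2s}a_1$.

Choose $\nu$ such that $\nu^{2s+1}\int x^{2s}a_1=\pi Q$. By dilation invariance, for all $I\in\mathcal I$,
$$\Psi\big(I+\varepsilon,a_1(\cdot/\nu)\big)\ge\frac{\nu^{2r+1}}\pi\int_0^1\frac w{I_0}+Q\nu^{-2(s-r)}\ge\Pi\,\big((1+\varepsilon)\kappa(\mathcal I)\big)^{-\beta}.$$
Finally, $a/(1+a(I+\varepsilon))$ is bounded by $1/\varepsilon$ and is $1$-Lipschitz in $a$. So we may cut off $a_1(\cdot/\nu)$ near $0$ and approximate it in $L_1$ by a continuous function satisfying the constraint. The error is uniform in $I$. ∎

**The prior.** Let $h_1,h_2,\dots$ be real functions in $C_c^\infty$, with $\int h_lf_0=0$, whose derivatives span a dense subspace of $L_2(f_0)$. Such functions exist: if $h'\in C_c^\infty$, multiply $h$ minus a suitable constant by a wide cutoff.

Fix an integer $L$. Fix $\psi\in C_c^\infty$ with $\psi^2\le f_0$ and $\mathfrak m:=\int\psi^2\in(1-\varepsilon,1)$. Let $(\phi_j)$ be the real trigonometric orthonormal basis of an interval $(-A,A)$ containing the support of $\psi$, and let $\xi_j\ge0$ be the frequency of $\phi_j$. Put
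$$g_j=\psi\phi_j-\frac{\psi^2}{\mathfrak m}\int\psi\phi_j,\qquad f_\theta=f_0+\sum_{l\le L}\theta'_l\,h_lf_0+\sum_{j:\,a(\xi_j/N)>0}\theta_jg_j,$$
$$\theta'_l=LT^{-1/2}\zeta'_l,\qquad\theta_j=\sqrt{a(\xi_j/N)/n}\;\zeta_j .$$
The variables $\zeta'_l,\zeta_j$ are i.i.d., centred and of variance $1$. They have a compactly supported $C^1$ density with Fisher information at most $1+\varepsilon$.

There are $O(N)$ indices $j$, all with $\xi_j\asymp N$. For these, $\int\psi\phi_j$ is smaller than any power of $1/N$. Leibniz's formula and interpolation give $|\sum d_jg_j|_\alpha^2\le CN^{2\alpha}\sum|d_j|^2$ for each $\alpha\ge0$. Hence, uniformly in $\theta$,
$$|f_\theta-f_0|_r^2\le C/T,\qquad\|(f_\theta-f_0)^{(i)}\|_\infty\le C\big(N^{i+1/2-s}+T^{-1/2}\big)\quad(i\le2).\tag{11}$$
The perturbation is supported in a fixed compact set. So $f_\theta$ is a density for large $T$, and $f_\theta/f_0\to1$ and $b_{f_\theta}\to b_0$ uniformly.

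We have $|g_j|_s^2\sim\xi_j^{2s}\mathfrak m/(2A)$, and there are $2A/\pi$ indices per unit of frequency. Thus the mean of $|\sum\theta_jg_j|_s^2$ tends to $\frac{\mathfrak m}\pi\int x^{2s}a<Q$. This variable is a quadratic form of norm $O(1/N)$ in $O(N)$ of the $\zeta_j$, so its variance is $O(1/N)$. Therefore
$$\mathbb P(f_\theta\in\Sigma)\to1.\tag{12}$$

**Two reductions.** By (11), projecting $\hat f$ on a ball $\{|u-f_0|_r^2\le C/T\}$ does not increase its loss at any $f_\theta$. We may thus assume that the loss is at most $C/T$, and neglect events of vanishing probability.

Itô's formula for $\sqrt{1+X_t^2}$ and the exponential tails of $f_\theta$ show that $\sup_{t\le1}|X_t|$ has exponential tails, uniformly in $\theta$. So $\sup_{t\le T}|X_t|\le\log^2T$ with probability tending to $1$. We may therefore modify the drift outside $[-\log^2T,\log^2T]$, independently of $\theta$, keeping $X_0\sim f_\theta$. We do this so that the new drift $b$ and $q=(b'+b^2)/2$ satisfy
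$$|b|\le C\log^2T,\qquad|b'|+|q|\le\Lambda:=C\big(N^{5/2-s}+\log^4T\big).$$
In the rest of this proof, $\mathbb E$ refers to the modified model and includes the prior.

**The van Trees inequality.** Let $g$ be the derivative of $f_\theta$ along a complex direction $d$ of the parameter, and let $h=g/f_\theta$. The derivative of the drift is $h'/2$. By Girsanov's formula, the score of the whole trajectory is
$$U=h(X_0)+\tfrac12\int_0^Th'(X_t)\,dW_t .$$
Let $\mathcal J(h)=\mathbb E\big|\mathbb E[U\mid\theta,\text{data}]\big|^2$. Integrate by parts in $\theta$ for a fixed trajectory and randomization, condition on $\theta$ and the data, and apply the Cauchy–Schwarz inequality. As in [GL], this gives for almost every $\xi$
$$\mathbb E|\mathcal F(\hat f-f_\theta)(\xi)|^2\ge\frac{|\mathcal Fg(\xi)|^2}{\mathcal J(h)+(1+\varepsilon)\sum_i|d_i|^2/\mathrm{Var}\,\theta_i},\tag{13}$$
where $i$ runs over all the coordinates of the parameter.

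The design enters only through the next lemma.

**Lemma 5** *There are functions $I_T\in\mathcal I$, depending only on the design and the prior, with the following property. Let $x>0$, and suppose that $\|h-\omega e_{-Nx}\|_\infty\to0$ uniformly in $\theta$, where $\omega=\psi^2/f_\theta$. Then $\mathcal J(h)\le n\,(I_T(x)+o(1))$.*

**Proof:** Put $\xi=Nx$. Divide $[0,T]$ into $m$ cells of length $\eta\sim N^{-1}\log N$. By (2), and since $s>3/2$,
$$\Lambda\eta\to0,\qquad m+\Lambda T=o(n).$$

*The skeleton.* Following [BPR], thin an independent Poisson process of intensity $2\Lambda$ so as to obtain marks $u_j$ of intensity $\Lambda-q(X_t)$. Consider a cell on which $X$ starts at $y_0$, and call $y_1$ its final value. Compare the law of the path and marks on this cell with that of a Brownian motion and an independent Poisson process of intensity $2\Lambda$. The density is
$$\Xi=\exp\Big(\Lambda\eta+\int_{y_0}^{y_1}b\Big)\prod_j\frac{\Lambda-q(X_{u_j})}{2\Lambda},\tag{14}$$
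because the factor $\exp(-\int q(X_t)dt)$ in Girsanov's formula cancels against the Poisson likelihood.

The *skeleton* consists of the ends of the cells, the marks, and the values of $X$ at these instants. Let $\mathcal G_i$ be generated by $\theta$, the randomization, the skeleton and the first $i$ readings. Since $\Xi$ depends only on the skeleton, the path consists of independent Brownian bridges given $\mathcal G_0$. By induction, the same holds given $\mathcal G_i$.

By Lemma 1, $\mathbb E[U\mid\mathcal G_i]$ is $h(X_0)$ plus the sum, over these bridges, of
$$\tilde S=Sh-\tfrac12\int bh'\ell=Sh+\tfrac12\int h\,(b\ell)' .$$
By (8), the last term is $O(\Lambda\eta+\sqrt\eta\,\log^2T)=o(1)$. In particular, the $\tilde S$ are bounded.

With probability tending to $1$, $X$ oscillates by at most $\eta^{1/3}$ on every cell. So if $O$ denotes the largest oscillation on a cell, truncated at $1$, then $\mathbb EO^2\to0$. The function $\omega$ is uniformly Lipschitz and $0\le\omega\le1+o(1)$. With $y_0$ the initial value of the cell, (3) gives
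$$|\tilde S-\omega(y_0)\,Se_{-\xi}|\le o(1)+C\,\mathbb E[O\mid\mathcal G_i].\tag{15}$$
In all cases we use $\mathcal J(h)\le\mathbb E|\mathbb E[U\mid\mathcal G_n]|^2$.

*Forward designs.* The instants of the design and of the skeleton, merged in increasing order, are stopping times. By optional stopping, the terms of $\mathbb E[U\mid\mathcal G_n]$ are orthogonal. The mean number of bridges with an end in the skeleton is $o(n)$. Every other bridge is a gap $[t_{i-1},t_i]$ of length at most $\eta$. With $t_0=0$, (15) yields
$$\mathcal J(h)\le o(n)+\sum_{i\le n}\mathbb E\big[|S_{t_i-t_{i-1}}e_\xi(X_{t_{i-1}},X_{t_i})|^2;\ t_i-t_{i-1}\le\eta\big].$$
Given the earlier readings, such an increment of $X$ is within $C\sqrt\eta\,\log^2T$ of a Brownian increment in total variation. By Lemma 1, we may take $I_T=J_\mu$, where $\mu$ is the law of $N^2(t_i-t_{i-1})/4$ with $i$ uniform on $\{1,\dots,n\}$.

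For the regular design and the ordered uniform design, $\mu\to\delta_\infty$ by (2). There we may take $I_T=1$.

*General designs.* The same orthogonality gives $\mathbb E|\mathbb E[U\mid\mathcal G_0]|^2=o(n)$. The $i$-th reading splits one bridge. Let $\Delta_i$ be the corresponding expression (9) at frequency $\xi$, with $\Delta_i=0$ if the value was already known. Summing the martingale increments and using (15), we get
$$\mathcal J(h)\le o(n)+\sum_{i\le n}\mathbb E|\Delta_i|^2.\tag{16}$$

We now build a rule for a Brownian motion $B$ on $[0,\eta]$ that imitates the design on one cell.

1. Draw $\theta$, the randomization of the design, and a cell chosen uniformly. Simulate $X$ and its marks up to this cell, and let $y_0$ be the value reached. On the cell, use $y_0+B$ as the path.
2. Draw marks in the cell with intensity $2\Lambda$. Stop if there are more than $n$. Otherwise read $B$ at the marks and at $\eta$.
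3. Stop if $|B_\eta|>\eta^{1/3}$. Otherwise $\Xi\le2$ for large $T$; continue with probability $\Xi/2$.
4. Simulate $X$ and its marks after the cell. Run the design, reading $B$ whenever an instant falls in the cell.

Call a cell good if it has at most $n$ marks and an increment of modulus at most $\eta^{1/3}$. By (14), on the event that step 4 is reached, the law of this construction is one half of the true law restricted to the chosen cell being good. Under the true law, all cells are good with probability tending to $1$. By Lemma 2, the rule therefore satisfies
$$\mathbb Ek\le1+2\Lambda\eta+\frac n{2m},\qquad K(\xi)\ge\frac1{2m}\Big(\sum_{i\le n}\mathbb E|\Delta_i|^2-o(n)\Big).$$
Let $I$ be its profile. Since $m=o(n)$ and $I\le9$, (16) gives $\mathcal J(h)\le nI(\xi)+o(n)$. We take $I_T=I(N\,\cdot)\in\mathcal I^*$. ∎

**Low frequencies.** Fix $\xi$. Take $d\in\mathbb C^L$ on the coordinates $\theta'_l$, and put $h_d=\sum d_lh_l$. Since $\mathcal J(h)\le\mathbb E|U|^2$, inequality (13) gives
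$$\liminf T\,\mathbb E|\mathcal F(\hat f-f_\theta)(\xi)|^2\ge\sup_{d\ne0}\frac{|\int h_de_\xi f_0|^2}{\frac14\int|h_d'|^2f_0+(1+\varepsilon)|d|^2/L^2}.$$
By (20) in the Appendix, the right side increases to $v_{f_0}(e_\xi)$ as $L\to\infty$. We apply Fatou's lemma and monotone convergence. For $L$ large enough, the frequencies $|\xi|\le L$ contribute at least $(V(f_0)-\varepsilon-o(1))/T$ to the Bayes risk.

**High frequencies.** Let $\xi=Nx$ with $a(x)>0$. Take $d_j=\int\psi e_{-\xi}\phi_j$ when $|\xi_j-\xi|\le\sqrt N$, and $0$ on all other coordinates. Since $\psi$ is smooth,
$$\|g-\psi^2e_{-\xi}\|_\infty\to0,\qquad\mathcal Fg(\xi)\to\mathfrak m,\qquad\sum|d_j|^2\to\mathfrak m .$$
By (13) and Lemma 5,
$$n\,\mathbb E|\mathcal F(\hat f-f_\theta)(Nx)|^2\ge\frac{\mathfrak m^2}{1+\varepsilon}\cdot\frac{a(x)}{1+a(x)(I_T(x)+\varepsilon)}-o(1).$$
The same bound holds at $-Nx$. Since $N^{2r+1}/n=n^{-\beta}$, Fatou's lemma gives, adding the two ranges of frequencies,
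$$\mathbb E|\hat f-f_\theta|_r^2\ge\frac{V(f_0)-\varepsilon}T+n^{-\beta}\,\frac{\mathfrak m^2}{1+\varepsilon}\,\Psi(I_T+\varepsilon,a)-o(1/T).$$
By (12), we may condition on $f_\theta\in\Sigma$. On this event $V(f_\theta)\to V(f_0)$ uniformly (see the Appendix). It remains to apply Lemma 4 and let $\varepsilon\to0$. ∎

### 5.4 Proof of Proposition 2

**The design.** Fix a small $\varepsilon>0$. Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\int_{\{\chi\ne1\}}f\le\varepsilon$ for all $f\in\Sigma$. Put
$$m=\Big\lfloor\frac{(1-\varepsilon)n}{1+\mathbb Ek}\Big\rfloor,\qquad\delta=T/m,\qquad t=\tau/N^2 .$$
By (2), $t=o(\delta)$. For $0\le j<m$, read $X_{j\delta}$. If $\chi(X_{j\delta})\ne0$, apply the rule, with a fresh randomization, to the path
$$u\mapsto N(X_{j\delta+u/N^2}-X_{j\delta}),\qquad0\le u\le\tau .$$
Let $Z_j(x)$ be the resulting value of $Z(x)$, and $Z_j=0$ if the rule is not applied. A rule with fixed gaps is applied for every $j$, which makes the design deterministic.

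The drifts are locally bounded, uniformly on $\Sigma$. So, given $X_{j\delta}\in\operatorname{supp}\chi$,
$$\text{the rescaled path is within }C/N\text{ of a Brownian motion in total variation.}\tag{17}$$
By (17) and Azuma's inequality, more than $n$ readings are required with probability at most $e^{-n/C}$. In that case we stop and return the estimate $0$. The loss of the estimator below is at most polynomial in $N$, so this event can be ignored.

**The estimator.** For $\xi=Nx$ with $|x|<\varepsilon$, put $Y_j(\xi)=e_\xi(X_{j\delta})$ and $\tilde\lambda(x)=1$. For $|x|\ge\varepsilon$, put $\tilde\lambda(x)=\lambda(x/\nu)$ and
$$Y_j(\xi)=e_\xi(X_{j\delta})\Big\{1+\chi(X_{j\delta})\,\frac{Z_j(x)-K(x)}{1+K(x)}\Big\}.$$
These variables are bounded and form a stationary sequence. Define $\hat f$ by
$$\mathcal F\hat f(\xi)=\tilde\lambda(x)\,\bar Y(\xi),\qquad\bar Y=\frac1m\sum_jY_j .$$

**Lemma 6** *Uniformly in $f\in\Sigma$ and $\varepsilon\le|x|\le\nu$,*
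$$m\,\mathrm{Var}\,\bar Y(Nx)\le\frac1{1+K(x)}+\varepsilon+o(1).$$

**Lemma 7** *Uniformly in $f\in\Sigma$,*
$$\int_{\varepsilon N\le|\xi|\le\nu N}|\mathbb EY_0(\xi)-\mathcal Ff(\xi)|^2d\xi\le CN^{-2s-2}.$$

**Proof of Lemma 6:** By (17) and Lemma 2,
$$\mathbb E[|Y_0|^2\mid X_0]=\Big(1-\frac{\chi K}{1+K}\Big)^2+\frac{\chi^2K}{(1+K)^2}+O(1/N),$$
where $\chi=\chi(X_0)$. The main term is at most $1$, and equals $1/(1+K)$ when $\chi=1$. It remains to show that $\sum_{j\ge1}|\mathrm{Cov}(Y_0,Y_j)|\to0$.

Put $u_0(X_0)=\mathbb E[Y_0\mid X_0]$ and $u_1(X_t)=\mathbb E[Y_0\mid X_t]$. By (17),
$$u_0=e_\xi\Big(1-\frac{\chi K}{1+K}\Big)+O(1/N)$$
in the supremum norm. So $v_f(u_0)\le C/N^2$ by (21).

If $\int|h'|^2f\le1$, then (19) gives
$$|\mathrm{Cov}(Y_0,h(X_t))-\mathrm{Cov}(Y_0,h(X_0))|\le C\sqrt t\le C/N .$$
By (20), it follows that $v_f(u_1)\le C/N^2$ as well.

The Markov property gives $\mathrm{Cov}(Y_0,Y_j)=\mathrm{Cov}(u_1(X_t),u_0(X_{j\delta}))$, and $j\delta-t\ge j\delta/2$. By (18),
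$$\sum_{j\ge1}|\mathrm{Cov}(Y_0,Y_j)|\le\frac{v_f(u_0)+v_f(u_1)}\delta\le\frac C{N^2\delta}\to0.\qquad∎$$

**Proof of Lemma 7:** We use the following facts from [RS]. Since $s-1>1/2$, $H^{s-1}$ is an algebra of bounded continuous functions. Composition with a smooth function vanishing at $0$ preserves bounded subsets of $H^s$.

Let $F=\chi f$ and $b=\chi_1b_f$, where $\chi_1\in C_c^\infty$ equals $1$ on a neighbourhood of $\operatorname{supp}\chi$. On $\Sigma$, the densities are bounded in $H^s$ and bounded below on compact sets. Hence $F$ is bounded in $H^s$ and $b$ is bounded in $H^{s-1}$. Replacing $b_f$ by $b$ on $[0,t]$ changes $\mathbb EY_0$ by $O(e^{-N^2/C})$, which we neglect.

Let $B$ be a Brownian motion from $0$, and let $Z$ be computed from its rescaled path. Put
$$F_u(y)=F(y)\exp\Big(\int_0^ub(y+B_v)\,dB_v-\frac12\int_0^ub(y+B_v)^2dv\Big),$$
$$\rho=F_t-F-\frac12\int_0^tF'(\cdot+B_u)\,dB_u .$$
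The Fourier transform of $\frac12\int_0^tF'(\cdot+B_u)\,dB_u$ is $\mathcal FF(\xi)\,\overline{M_t(e_\xi)}$. So Girsanov's formula and Lemma 2 give
$$(1+K)\big(\mathbb EY_0-\mathcal Ff\big)=\mathbb E[Z\,\mathcal FF_t]-K\,\mathcal FF=\mathbb E[Z\,\mathcal F\rho].$$
Since $Z$ is bounded, it is enough to bound $\mathbb E\int_{|\xi|\ge\varepsilon N}|\mathcal F\rho|^2$.

The process $F_u$ solves the linear equation $dF_u=F_u\,b(\cdot+B_u)\,dB_u$ in $H^{s-1}$. Itô's isometry and Gronwall's lemma give $\mathbb E\|F_u-F\|^2_{H^{s-1}}\le Cu$. We also have $\|F-F(\cdot+B_u)\|_{H^{s-1}}\le|B_u|\,\|F\|_{H^s}$.

Now $F'/2=Fb+\chi'f/2$, and therefore
$$\rho=\int_0^t\big(F_u-F(\cdot+B_u)\big)\,b(\cdot+B_u)\,dB_u-\frac12\int_0^t(\chi'f)(\cdot+B_u)\,dB_u .$$
The first term has mean square at most $Ct^2$ in $H^{s-1}$. The second has mean square at most $Ct$ in $H^s$. Hence
$$\mathbb E\int_{|\xi|\ge\varepsilon N}|\mathcal F\rho|^2\le C\big(N^{-2(s-1)}t^2+N^{-2s}t\big)\le CN^{-2s-2}.\qquad∎$$

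**End of the proof.** We have $|x|^r(1-\tilde\lambda(x))\le|x|^s\nu^{r-s}\mathbf 1_{\{|x|\ge\varepsilon\}}$. Apply this separately to $f-f_0$ and to the fixed function $f_0\in H^s$. With Lemma 7, we obtain
$$|\mathbb E\hat f-f|_r^2\le n^{-\beta}\big(Q\nu^{-2(s-r)}+o(1)\big).$$
For $|x|<\varepsilon$, (18) gives $\mathrm{Var}\,\bar Y(\xi)\le1/m+v_f(e_\xi)/T$. Together with Lemma 6, this yields
$$\mathbb E|\hat f-\mathbb E\hat f|_r^2\le\frac{V(f)}T+\frac{N^{2r+1}}{\pi m}\Big\{\varepsilon+\int_0^\nu x^{2r}\lambda(x/\nu)^2\Big(\frac1{1+K(x)}+\varepsilon\Big)dx+o(1)\Big\}.$$
Adding the two bounds and letting $\varepsilon\to0$ proves the inequality of Proposition 2.

For the regular and the uniform random designs, take $\bar Y=n^{-1}\sum_ie_\xi(X_{t_i})$ at all frequencies. It is unbiased, and its variance is at most $1/n+v_f(e_\xi)/T$. This follows from (18) in the first case, and by conditioning on the trajectory in the second. The same computation gives the bound with $I=1$. ∎

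## 6 Appendix: Reversible Diffusions

For $f\in\Sigma$, the process (1) is reversible, with Dirichlet form $\frac12\int|h'|^2f$. The following are standard consequences of the spectral theorem (see [KV] for the variational formula).

The function $c_u(t)=\mathrm{Cov}(u(X_0),u(X_t))$ is nonnegative and nonincreasing, and
$$|\mathrm{Cov}(u_1(X_0),u_0(X_t))|\le\frac{c_{u_0}(t)+c_{u_1}(t)}2,\qquad2\sum_{j\ge1}c_u(j\delta)\le\frac{v_f(u)}\delta,\tag{18}$$
$$\mathbb E|h(X_t)-h(X_0)|^2\le t\int|h'|^2f,\tag{19}$$
$$v_f(u)=4\sup\Big\{|\mathrm{Cov}(u(X_0),h(X_0))|^2:\int|h'|^2f\le1\Big\}=4\int\frac{|G_u|^2}f.\tag{20}$$
Here $G_u(y)=\int_{-\infty}^y(u-\int uf)\,f$, and the last equality follows by integration by parts.

By **A1**, $b_f$ is locally bounded and $\operatorname{sign}(y)f'(y)\le-\gamma f(y)$ for large $|y|$, uniformly on $\Sigma$. Thus $\int_y^\infty(f+|f'|)\le Cf(y)$ for $y\ge0$, and the symmetric bound holds for $y\le0$. It follows that $|G_u|\le C\|u\|_\infty f$. For $\omega\in C^1$, an integration by parts gives $|G_{\omega e_\xi}|\le C(\|\omega\|_\infty+\|\omega'\|_\infty)f/(1+|\xi|)$. Hence
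$$v_f(u)\le C\|u\|_\infty^2,\qquad v_f(\omega e_\xi)\le C\,\frac{(\|\omega\|_\infty+\|\omega'\|_\infty)^2}{1+\xi^2}.\tag{21}$$
Since $r<1/2$, $V$ is bounded on $\Sigma$. By dominated convergence in (20), $V(f)\to V(f_0)$ whenever $f\in\Sigma$ and $f/f_0\to1$ uniformly.
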